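\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\A{{\bf A}}
\def\I{{\bf I}}
\def\M{{\bf M}}
\def\R{{\bf R}}
\def\EB{{\mathbb E}}
\def\RB{{\mathbb R}}
\def\OM{{\mathcal O}}
\def\hmu{\hat{\mu}}
\def\tmin{\tau_{\min}}
\def\poly{\mathrm{poly}}
\def\nnz{\mathrm{nnz}}
\def\diag{\mathrm{diag}}

\title{Adjusting Leverage Scores by Random Perturbation:\\
Near-Optimal Row Weighting from Polylogarithmically Many Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Row weighting can make the leverage scores of an $n\times k$ matrix more uniform. The known iteration bounds for finding the weights are either polynomial in $n$ or at least linear in $\log\kappa$, where $\kappa$ is the aspect ratio of the desired weights. We show that $\poly(\log n,\log\log\kappa,1/\epsilon)$ evaluations of the leverage scores suffice for every matrix. When the target scores are relaxed by a factor $1+\epsilon$, our weights match the global minimum of the nonconvex $\ell_1$ hinge loss of Wang, Zhang and Zhang. For uniform targets they are nearly optimal for all the $\ell_q$ hinge losses at once. The method multiplies the weights by very large random factors, averages the resulting scores, and gradually removes the noise. For integer matrices of polynomial bit length, it gives a Forster transform of constant accuracy, whenever one exists, in $\widetilde\OM(\nnz+k^\omega)$ arithmetic operations, and the weights are found in polylogarithmic depth. We also show that about $\log\log\kappa$ evaluations are necessary when the scores have additive error.
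\end{abstract}

\section{Introduction}

The leverage scores of a matrix measure how much each row contributes to its column space. They govern the sample complexity of matrix completion \cite{chen} and of row sampling \cite{clmmps}. Multiplying the rows by positive weights changes the scores but preserves the rank, so a coherent matrix can often be turned into an incoherent one.

Let $\M$ have $n$ rows and rank $k$, and let $\tau_1,\dots,\tau_n$ be target scores, typically $\tau_i=k/n$. Wang, Zhang and Zhang \cite{wzz} proposed to choose a positive diagonal matrix $\R$ by minimizing the $\ell_q$ hinge loss
\begin{equation}\label{eq:model}
L_q(\R;\tau)\;=\;\Big(\sum_{i=1}^n\big(\mu_i(\R\M)-\tau_i\big)_+^q\Big)^{1/q},
\end{equation}
where $\mu_i$ is the $i$-th leverage score. They found that taking a fixed power of the scores as weights fails, and they turned to coordinate descent, which evaluates the scores, shrinks one row, and repeats. They proved that the $\ell_1$ loss never increases. The evaluations dominate the cost, and their number was set to $k^2$ in the experiments. This suggests a question that we have not seen asked:
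\begin{quote}
\emph{How many times must the leverage scores be evaluated in order to find nearly optimal weights?}
\end{quote}

When the targets can be met exactly, the weights define a Forster transform \cite{barthe,forster}, and several algorithms are available. Let $\kappa$ be the ratio of the largest to the smallest squared weight in a solution. The bounds for cutting-plane and gradient methods \cite{hm,aks} are polynomial in $n$ or in $\log\kappa$. The fastest method we know for moderate $\kappa$, due to Jambulapati, Li and Tian \cite{jlt}, takes time $nk^{\omega-1}\log\kappa$ up to subpolynomial factors. The factor $\log\kappa$ is significant: even for smoothed inputs their bound on it is of order $k$, which gives time about $nk^\omega$. Strongly polynomial algorithms \cite{dtk,dr} avoid $\kappa$, but the better of them uses $\OM(n^3\log(n/\epsilon))$ iterations.

The factor $\log\kappa$ has a simple cause. A constant change in the log-weights can change the scores by a constant factor, so an evaluation is informative only nearby, while the solution may be at distance $\log\kappa$. We show that suitably averaged scores remain informative over any prescribed distance, with no loss in the dimension.

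Our results are as follows. Here we state them for uniform targets.
\begin{itemize}
\item We compute nearly optimal weights from $\poly(\log n,\log\log\kappa,1/\epsilon)$ evaluations (Theorem~\ref{thm:main}). This is exponentially smaller than the iteration bounds above. The algorithm sees $\M$ only through its leverage scores, tolerates relative errors in them, and does not require the targets to be attainable.
\item A single output is nearly optimal for model \eqref{eq:model} for every $q$, and its coherence is within a factor $1+\OM(\epsilon)$ of the best (Corollary~\ref{cor:allq}).
\item The algorithm runs in $(\nnz(\M)+k^\omega)\cdot\poly(\log n,\log\log\kappa,1/\epsilon)$ arithmetic operations, and its depth is at most the second factor (Theorem~\ref{thm:time}). For $b$-bit integer matrices, $\log\log\kappa$ can be replaced by $\log(nb)$. At constant or inverse polylogarithmic accuracy this improves on \cite{jlt} in both the dimension and the conditioning. The methods of \cite{jlt,dr} depend better on $1/\epsilon$.
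\item With scores of small additive error, as in \cite{wzz}, the same number of adaptive rounds suffices, and $\Omega(\log\log\kappa)$ evaluations are necessary (Theorem~\ref{thm:lower}).
\end{itemize}

Several ingredients come from other areas. Smoothing by random perturbation is standard in online learning \cite{kv}. For the maximum of $n$ numbers, Abernethy et al.\ \cite{alst,alt} obtained dimension-free smoothness from the signs of the Hessian and the hazard rate of the noise, and Lemma~\ref{lem:stable} is the analogue for leverage scores. Halving a scale parameter is the cost scaling of network optimization \cite{gt}. Our sign updates and our pigeonhole argument on level sets are close to the analysis of proportional allocation in \cite{amz}, and the regularized equation that we solve resembles the one defining Lewis weights \cite{cp}. The new steps are the estimation of all the smoothed scores from logarithmically many samples (Theorem~\ref{thm:estimate}) and the transfer of the hinge loss between noise levels (Theorem~\ref{thm:transfer}).

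Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:lower} gives lower bounds. Section~\ref{sec:smooth} introduces the smoothed scores. Section~\ref{sec:alg} describes and analyzes the algorithm, and Section~\ref{sec:forster} applies it to Forster transforms. The proofs are in the appendix.

\section{Notation and Preliminaries}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$, and $p(S)=\sum_{i\in S}p_i$ for $p\in\RB^n$ and $S\subseteq[n]$. The all-one vector is ${\bf 1}$ and the standard basis vectors are $e_i$. Logarithms are natural unless a base is shown. The number of nonzero entries of $\M$ is $\nnz(\M)$, and $\omega>2$ is any constant such that $k\times k$ matrices can be multiplied in $\OM(k^\omega)$ operations.

Leverage scores depend only on the column space. We therefore take $\M\in\RB^{n\times k}$ of rank $k$, with nonzero rows $u_1^T,\dots,u_n^T$. We represent the weights by $x\in\RB^n$ through $\R=\diag(e^{x_i/2})$ and write
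\[
\mu_i(x)\;=\;\mu_i(\R\M)\;=\;e^{x_i}\,u_i^T\Big(\sum_{j}e^{x_j}u_ju_j^T\Big)^{-1}u_i\;\in\;(0,1].
\]
The \emph{coherence} of $\R\M$ is $\frac nk\max_i\mu_i(x)$. The \emph{aspect ratio} of $\R$ is $\max_{i,j}e^{x_i-x_j}$. An \emph{evaluation} takes $x$ and returns the vector $\mu(x)$, exactly or with a stated error. A \emph{round} is a batch of evaluations chosen before any of them is answered.

The targets satisfy $0<\tau_i\le1$, and $\tmin=\min_i\tau_i$. For $p\in\RB^n$ and $\lambda\in\RB$ we define the excess and the deficit
\[
L^+(p,\lambda)=\sum_i(p_i-\lambda\tau_i)_+,\qquad
L^-(p,\lambda)=\sum_i(\lambda\tau_i-p_i)_+ .
\]
Thus $L^+(\mu(\R\M),1)$ is the loss \eqref{eq:model} with $q=1$.

The algorithm relies on three properties of leverage scores. The first is immediate. The others restate the rank one weighting formulas of \cite[Lemma~5]{clmmps}, on which \cite{wzz} is also built.

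\begin{lemma}[\cite{clmmps}]\label{lem:basic}
For all $x\in\RB^n$, $t\in\RB$ and $i\in[n]$:
\begin{enumerate}
\item[(i)] $\mu(x+t{\bf 1})=\mu(x)$ and $\sum_j\mu_j(x)=k$;
\item[(ii)] $\mu_i(x)$ is nonincreasing in $x_j$ for every $j\ne i$;
\item[(iii)] $\mu_i(x+te_i)=e^t\mu_i(x)\big/\big(1-\mu_i(x)+e^t\mu_i(x)\big)$.
\end{enumerate}
\end{lemma}

\section{Lower Bounds on the Number of Evaluations}\label{sec:lower}

We begin with two examples. The first explains the failure of the one-step formula tried in \cite{wzz}: no function of the leverage scores of $\M$ gives good weights.

\begin{example}
Let $k=2$ and $u_j=(\cos\alpha_j,\sin\alpha_j)^T/\sqrt{2(n-2)}$ for $3\le j\le n$, with small angles $\alpha_j$. Write the spectral decomposition $\I-\sum_{j\ge3}u_ju_j^T=\lambda_1v_1v_1^T+\lambda_2v_2v_2^T$, and let $u_1,u_2=(\sqrt{\lambda_1}v_1\pm\sqrt{\lambda_2}v_2)/\sqrt2$. Then $\M^T\M=\I$, and the scores are $\frac34,\frac34,\frac1{2(n-2)},\dots,\frac1{2(n-2)}$ whatever the angles. A rule that maps the scores to positive weights therefore returns the same $\R$ for all these matrices.

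If all the angles are zero, the second column of $\R\M$ is supported on the first two rows, so $\mu_1(\R\M)+\mu_2(\R\M)\ge1$. By continuity, $\R\M$ has coherence at least $n/5$ for small distinct angles. But then any two rows are independent, and coherence $1$ is attainable by Forster's theorem \cite{forster}.
\end{example}

The second example concerns coordinate descent. The steps of \cite{wzz} shrink one row and leave its score at or above the target.

\begin{example}
Let $\M=(\sqrt\kappa,\sqrt\kappa,1,\dots,1)^T$ and $\tau_i=1/n$. Weights of aspect ratio $\kappa$ give coherence $1$. After a step on row $1$ or $2$, the squared entry of that row is at least $1/n$ times that of the other. Hence both are at least $\kappa n^{-t}$ after $t$ steps, and the coherence stays at least $n/3$ for all $t\le\log\kappa/\log n-1$.
\end{example}

For arbitrary algorithms we have the following much smaller bound. Section~\ref{sec:alg} shows that its dependence on $\kappa$ is correct up to a power.

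\begin{theorem}\label{thm:lower}
Let $n=2$, $k=1$ and $0<a<1/4$. Suppose that a randomized algorithm accesses $\M$ only through $Q$ evaluations with additive error $a$. Suppose also that it attains coherence at most $3/2$ with probability at least $1/2$ whenever weights of aspect ratio at most $\kappa$ attain coherence $1$. Then
\[
Q\;\ge\;\log_2\frac{\log\kappa}{\log(1/a)}-3 .
\]
\end{theorem}

\section{Smoothed Leverage Scores and Their Estimation}\label{sec:smooth}

In Section~\ref{sec:stable} we define a version of the leverage scores that varies slowly with the weights. In Section~\ref{sec:estimate} we estimate it from a few ordinary evaluations.

\subsection{Stability at Every Scale}\label{sec:stable}

Let $\xi\in\RB^n$ have independent standard Gumbel entries; that is, each $e^{-\xi_i}$ is a standard exponential variable. For $\Delta\ge0$ the \emph{smoothed leverage scores} are
\[
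\mu^\Delta(x)\;=\;\EB\,\mu(x+\Delta\xi).
\]
In particular $\mu^0=\mu$. The next lemma allows steps of length proportional to $\Delta$ in all coordinates simultaneously.

\begin{lemma}\label{lem:stable}
Let $D=\max\{\Delta,1\}$. For all $x,v\in\RB^n$ and $i\in[n]$,
\[
\exp\Big(\frac{v_i-\max_jv_j}{D}\Big)\;\le\;\frac{\mu_i^\Delta(x+v)}{\mu_i^\Delta(x)}\;\le\;\exp\Big(\frac{v_i-\min_jv_j}{D}\Big).
\]
\end{lemma}

\subsection{Estimation from Logarithmically Many Samples}\label{sec:estimate}

For large $\Delta$ the sampled score $\ell_i=\mu_i(x+\Delta\xi)$ is usually close to $0$ or $1$. Plain averaging thus needs about $n/k$ samples merely to observe a typical row. We avoid this by integrating out the noise of row $i$ analytically. Define
\[
\psi(z)\;=\;\int_0^\infty\frac{z}{z+s^\Delta}\,e^{-s}\,ds,\qquad \psi(\infty)=1 .
\]
By Lemma~\ref{lem:basic}(iii), adding $t$ to $x_i$ multiplies the odds $\mu_i/(1-\mu_i)$ by $e^t$. Consequently
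\begin{equation}\label{eq:Z}
Z_i\;:=\;\EB\big[\ell_i\,\big|\,(\xi_j)_{j\ne i}\big]\;=\;\psi\Big(\frac{\ell_i}{1-\ell_i}\,e^{-\Delta\xi_i}\Big).
\end{equation}
One evaluation gives $Z_i$ for every $i$. Lemma~\ref{lem:tail} in the appendix shows that $Z_i$ has an exponential tail at the scale of its own mean, for every matrix.

\begin{theorem}\label{thm:estimate}
Let $x\in\RB^n$, $\Delta\ge1$ and $\beta,\delta\in(0,1/2)$. From one round of $B$ evaluations we can compute $\hmu$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:accuracy}
\big|\hmu_i-\mu_i^\Delta(x)\big|\;\le\;\beta\big(\mu_i^\Delta(x)+\tau_i\big)\qquad\text{for all }i\in[n],
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] the evaluations are exact, and $B=\OM(\beta^{-2}\log(n/\delta))$;
\item[(b)] they have relative error at most $\beta/4$, and $B=\OM(\beta^{-3}\log(n/\delta))$;
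\item[(c)] the $i$-th score has additive error at most $\beta\tau_i/2$, and $B=\OM(\beta^{-2}\tmin^{-1}\log(n/\delta))$.
\end{enumerate}
For $\Delta=0$ a single evaluation gives \eqref{eq:accuracy} in each case.
\end{theorem}

\section{The Perturbed Weighting Algorithm}\label{sec:alg}

This section presents Algorithm~\ref{alg:main}, its guarantee for model \eqref{eq:model}, and its cost.

\subsection{Algorithm Description}

Given $\epsilon\in(0,1)$ and $\kappa\ge16$, set
\begin{equation}\label{eq:params}
H=\lceil\log_2\log\kappa\rceil,\qquad
h=\frac{\epsilon}{8(H+2)},\qquad
\Lambda=\log\frac{2nk}{h\tmin},\qquad
\gamma=\frac{h^2}{16\Lambda^2}.
\end{equation}
The algorithm has $H+2$ phases, one for each noise level $\Delta=2^H,\dots,2,1,0$. A phase starts from the output $x$ of the previous one. With $D=\max\{\Delta,1\}$, it seeks a point $y$ at which the residuals
\begin{equation}\label{eq:residual}
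\rho_i(y)\;=\;\log\Big(1+\frac{\mu_i^\Delta(y)}{\tau_i}\Big)-\gamma\,\frac{x_i-y_i}{D}
\end{equation}
are all small. At such a point, the rows with the largest scores relative to their targets are also the rows that were shrunk the most.

\begin{algorithm}[tb]
\caption{Row Weighting by Random Perturbation.}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} access to the leverage scores, targets $\tau$, parameters $\epsilon$ and $\kappa$.
\STATE Define $H,h,\Lambda,\gamma$ by \eqref{eq:params}; \quad $x\longleftarrow0$;
\FOR{$\Delta=2^H,2^{H-1},\dots,2,1,0$}
\STATE $D\longleftarrow\max\{\Delta,1\}$; \quad $y\longleftarrow x$; \quad $\eta\longleftarrow\Lambda/4$;
\WHILE{$\eta>h/4$}
\STATE $\hmu\longleftarrow$ the estimate of $\mu^\Delta(y)$ from Theorem~\ref{thm:estimate} with $\beta=h/8$;
\STATE For all $i$: $s_i\longleftarrow1$ if $\log(1+\hmu_i/\tau_i)\ge\gamma(x_i-y_i)/D$, and $s_i\longleftarrow-1$ otherwise;
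\STATE $y\longleftarrow y-\eta Ds$; \quad $\eta\longleftarrow(1-\gamma/4)\eta$;
\ENDWHILE
\STATE $x\longleftarrow y$;
\ENDFOR
\STATE {\bf Output:} $\R=\diag(e^{x_i/2})$, rescaled to have largest entry $1$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

Each phase succeeds in a number of rounds that does not depend on $\Delta$.

\begin{lemma}\label{lem:phase}
Each phase has $\OM\big(\Lambda^2h^{-2}\log(\Lambda/h)\big)$ rounds. If all its estimates satisfy \eqref{eq:accuracy}, then it ends with $|\rho_i(y)|\le h$ for all $i$.
\end{lemma}

We do not try to show that $y$ is close to a minimizer, since there may be none. Instead we compare the hinge losses of consecutive phases. For nonnegative vectors $p$ and $p'$, write $p\preceq_a p'$ if for all $\lambda>0$
\[
L^+(p+\tau,\,e^{a}\lambda)\le L^+(p'+\tau,\,\lambda)
\qquad\text{and}\qquad
L^-(p+\tau,\,e^{-a}\lambda)\le L^-(p'+\tau,\,\lambda).
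\]
Clearly $p\preceq_a p'$ and $p'\preceq_{a'}p''$ imply $p\preceq_{a+a'}p''$. The next theorem says that a point with small residuals is almost as good as any random point near the start of the phase.

\begin{theorem}\label{thm:transfer}
Let $h,\Lambda,\gamma$ be as in \eqref{eq:params}, and let $x,y\in\RB^n$ and $D>0$. Let $X$ and $Y$ be random vectors such that, with probability at least $1-h\tmin/k$,
\begin{equation}\label{eq:near}
\|X-x\|_\infty\le2\Lambda D\qquad\text{and}\qquad\|Y-y\|_\infty\le2\Lambda D .
\end{equation}
Put $p=\EB\mu(Y)$ and $p'=\EB\mu(X)$. If $|\log(1+p_i/\tau_i)-\gamma(x_i-y_i)/D|\le h$ for all $i$, then $p\preceq_{4h}p'$.
\end{theorem}

In the first phase every weighting of aspect ratio at most $\kappa$ counts as near the start. Chaining the phases gives our main result.

\begin{theorem}\label{thm:main}
Let $N=2n/\tmin$ and $\delta\in(0,1/2)$. For every $\M$, with probability at least $1-\delta$, the output $\R$ of Algorithm~\ref{alg:main} satisfies
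\begin{align}
L^+\big(\mu(\R\M),\,\lambda+\epsilon(1+\lambda)\big)&\;\le\;L^+\big(\mu(\R^\star\M),\,\lambda\big),\label{eq:upper}\\
L^-\big(\mu(\R\M),\,\lambda-\epsilon(1+\lambda)\big)&\;\le\;L^-\big(\mu(\R^\star\M),\,\lambda\big)\label{eq:lowerside}
\end{align}
for all $\lambda\ge0$ and all positive diagonal $\R^\star$ of aspect ratio at most $\kappa$. Up to factors polylogarithmic in $\epsilon^{-1}H\log N$, the algorithm uses
\[
\epsilon^{-2}H^3\log^2N\ \text{ rounds}\qquad\text{and}\qquad
\epsilon^{-4}H^5\log^2N\,\log(N/\delta)\ \text{ exact evaluations},
\]
where $H=\lceil\log_2\log\kappa\rceil$. The guarantee and the number of rounds are unchanged if the evaluations have relative error $h/32$, or additive errors $h\tau_i/16$. The number of evaluations then grows by a factor $\OM(1/h)$ or $\OM(1/\tmin)$, respectively.
\end{theorem}

Taking $\lambda=1$ gives $L_1(\R;(1+2\epsilon)\tau)\le L_1(\R^\star;\tau)$. The targets may be non-uniform, and they need not be attainable.

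\subsection{Optimizing All the Loss Functions at Once}

The choice of $q$ in \eqref{eq:model} is discussed at length in \cite{wzz}, where coordinate descent is found to be slow for $q=2$ and to stall for $q=\infty$. For uniform targets Algorithm~\ref{alg:main} makes this choice unnecessary. That one vector of scores can serve all the losses is to be expected from Fujishige's theory of lexicographically optimal bases \cite{fujishige}. Our contribution is to find the weights with few evaluations.

\begin{corollary}\label{cor:allq}
Let $\tau_i=k/n$ and $c=1+2\epsilon$. On the event of Theorem~\ref{thm:main}, for all $q\in[1,\infty]$, all $t\ge k/n$ and all $\R^\star$ of aspect ratio at most $\kappa$,
\[
L_q(\R;\,ct{\bf 1})\;\le\;c^{1-1/q}\,L_q(\R^\star;\,t{\bf 1}).
\]
Moreover, the coherence of $\R\M$ is at most $c$ times that of $\R^\star\M$.
\end{corollary}

For integer matrices no assumption on the aspect ratio is needed.

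\begin{corollary}\label{cor:integer}
Let $\M$ have integer entries of absolute value at most $2^b$, where $b\ge1$. There is an explicit $\kappa$ with $H=\OM\big(\log(2nb)+\log\log(4/(\epsilon\tmin))\big)$ for which Theorem~\ref{thm:main} and Corollary~\ref{cor:allq} hold for \emph{all} positive diagonal $\R^\star$, with $3\epsilon$ in place of $\epsilon$ in their conclusions.
\end{corollary}

\subsection{Computational Issues}

As in \cite{jlt}, we count operations on real numbers. We charge unit cost for arithmetic, comparisons, exponentials, logarithms and drawing a random number. Since relative errors are allowed, each evaluation can be done by sketching \cite{dmmw,cw}.

\begin{theorem}\label{thm:time}
Given $\M\in\RB^{n\times k}$, weights with the guarantee of Theorem~\ref{thm:main} can be computed in $(\nnz(\M)+k^\omega)\cdot P$ operations and parallel depth $P$, where $P=\poly\big(1/\epsilon,\log(N/\delta),\log\log\kappa\big)$.
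\end{theorem}

\begin{remark}
The steps of one phase have total length at most $\Lambda D/\gamma$. The log-weights are therefore at most $P\log\kappa$ in absolute value, but the weights themselves can be very large. Theorem~\ref{thm:time} is not a bound on bit operations.
\end{remark}

\begin{remark}
The additive-error case of Theorem~\ref{thm:main} assumes that the stated accuracy holds at every queried weighting. We do not claim that such estimates can be obtained from a partially observed matrix. The theorems do apply to any fully known matrix, such as a rank $k$ estimate produced by the alternation of weighting and completion in \cite{wzz}.
\end{remark}

\section{Extension to Forster Transforms}\label{sec:forster}

Let $\sum_i\tau_i=k$. Following \cite{jlt}, an invertible $\A\in\RB^{k\times k}$ is an \emph{$\epsilon$-approximate Forster transform} if
\[
e^{-\epsilon}\,\I\;\preceq\;\sum_{i=1}^n\tau_i\,\frac{(\A u_i)(\A u_i)^T}{\|\A u_i\|_2^2}\;\preceq\;e^{\epsilon}\,\I .
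\]
To obtain both inequalities we bound the scores from below as well as from above, which is the purpose of \eqref{eq:lowerside}.

\begin{corollary}\label{cor:forster}
Suppose that $\mu(\R^\star\M)=\tau$ for some $\R^\star$ of aspect ratio at most $\kappa$, and run Algorithm~\ref{alg:main} with accuracy $\epsilon/4$. With probability at least $1-\delta$, we have $|\mu_i(\R\M)-\tau_i|\le\epsilon\tau_i/2$ for all $i$, and every $\A$ with $\A^T\A=(\M^T\R^2\M)^{-1}$ is an $\epsilon$-approximate Forster transform. An $\epsilon$-approximate Forster transform can be computed within the operation count of Theorem~\ref{thm:time}.
\end{corollary}

Together with Corollary~\ref{cor:integer}, this gives $(\nnz(\M)+k^\omega)\cdot\poly(1/\epsilon,\log(nb))$ operations for uniform targets and every $b$-bit integer matrix that has a Forster transform.

\section{Conclusions and Future Work}

We have shown that polylogarithmically many evaluations of the leverage scores suffice to solve the hinge loss model globally, up to a small relaxation of its targets. Random perturbation makes the scores stable over long distances, and the hinge loss carries the progress from one noise level to the next. The dependence on the aspect ratio falls from $\log\kappa$ to a power of $\log\log\kappa$.

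Our results are theoretical, and we have not optimized the exponents. Those of $H$ arise because we divide the error $\epsilon$ equally among the phases. It would be interesting to make the bound linear in $H$, as Theorem~\ref{thm:lower} would allow. We also leave open whether exact evaluations permit a bound polylogarithmic in $n$ and independent of $\kappa$, and whether the dependence on $1/\epsilon$ can be made logarithmic.

\begin{thebibliography}{99}

\bibitem{alst} J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari. Online linear optimization via smoothing. In \emph{COLT}, 2014.

\bibitem{alt} J.~Abernethy, C.~Lee, and A.~Tewari. Fighting bandits with a new kind of smoothness. In \emph{NIPS}, 2015.

\bibitem{amz} S.~Agrawal, V.~Mirrokni, and M.~Zadimoghaddam. Proportional allocation: Simple, distributed, and diverse matching with high entropy. In \emph{ICML}, 2018.

\bibitem{aks} S.~Artstein-Avidan, H.~Kaplan, and M.~Sharir. On radial isotropic position: Theory and algorithms. arXiv:2005.04918, 2020.

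\bibitem{barthe} F.~Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.}, 134, 1998.

\bibitem{chen} Y.~Chen, S.~Bhojanapalli, S.~Sanghavi, and R.~Ward. Completing any low-rank matrix, provably. arXiv:1306.2979, 2013.

\bibitem{cw} K.~L. Clarkson and D.~P. Woodruff. Low rank approximation and regression in input sparsity time. In \emph{STOC}, 2013.

\bibitem{cohen} M.~B. Cohen. Nearly tight oblivious subspace embeddings by trace inequalities. In \emph{SODA}, 2016.

\bibitem{clmmps} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.

\bibitem{cp} M.~B. Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. In \emph{STOC}, 2015.

\bibitem{dr} D.~Dadush and A.~Ramachandran. Strongly polynomial frame scaling to high precision. arXiv:2402.04799, 2024.

\bibitem{dtk} I.~Diakonikolas, C.~Tzamos, and D.~M. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. In \emph{STOC}, 2023.

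\bibitem{dmmw} P.~Drineas, M.~Magdon-Ismail, M.~W. Mahoney, and D.~P. Woodruff. Fast approximation of matrix coherence and statistical leverage. \emph{JMLR}, 13, 2012.

\bibitem{forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. Syst. Sci.}, 65, 2002.

\bibitem{fujishige} S.~Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Math. Oper. Res.}, 5, 1980.

\bibitem{gt} A.~V. Goldberg and R.~E. Tarjan. Finding minimum-cost circulations by successive approximation. \emph{Math. Oper. Res.}, 15, 1990.

\bibitem{hm} M.~Hardt and A.~Moitra. Algorithms and hardness for robust subspace recovery. In \emph{COLT}, 2013.

\bibitem{jlt} A.~Jambulapati, J.~Li, and K.~Tian. Radial isotropic position via an implicit Newton's method. arXiv:2504.05687, 2025.

\bibitem{kv} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.}, 71, 2005.

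\bibitem{kp} E.~Kaltofen and V.~Pan. Processor efficient parallel solution of linear systems over an abstract field. In \emph{SPAA}, 1991.

\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{wzz} S.~Wang, T.~Zhang, and Z.~Zhang. Adjusting leverage scores by row weighting: A practical approach to coherent matrix completion. arXiv:1412.7938, 2014.

\end{thebibliography}

\appendix

\section{Key Lemmas}

We use two properties of a standard Gumbel variable $\zeta$. Its density $\phi(s)=\exp(-s-e^{-s})$ satisfies $\phi(s-t)\le e^t\phi(s)$ for $t\ge0$. Hence
\begin{equation}\label{eq:shift}
\EB\,g(\zeta+t)\;\le\;e^t\,\EB\,g(\zeta)\qquad\text{for all }t\ge0\text{ and measurable }g\ge0 .
\end{equation}
Its distribution function is $\exp(-e^{-s})$, so the maximum of $j$ independent copies is distributed as $\zeta+\log j$.

\begin{lemma}\label{lem:level}
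Let $X,Y\in\RB^n$, $t\in\RB$ and $S=\{i:X_i-Y_i\ge t\}$. Then $\sum_{i\in S}\mu_i(Y)\le\sum_{i\in S}\mu_i(X)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(i) we may replace $Y$ by $Y+t{\bf 1}$ and assume $t=0$. Let $W$ agree with $Y$ on $S$ and with $X$ elsewhere. Passing from $X$ to $W$ only lowers coordinates in $S$. No score outside $S$ decreases, and the scores sum to $k$, so the total score of $S$ does not increase. Passing from $W$ to $Y$ only raises coordinates outside $S$, so no score in $S$ increases.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $Z_i$ be as in \eqref{eq:Z}, and let $m=\mu_i^\Delta(x)$. Then $\EB Z_i=m$, $\Pr[Z_i\ge2jm]\le2^{-j}$ for every integer $j\ge0$, and $\EB Z_i^2\le24m^2$.
\end{lemma}

\begin{proof}
The mean is given by the tower property. Write $Z_i=F(\xi')$, where $\xi'$ is $\xi$ without its $i$-th entry. By Lemma~\ref{lem:basic}(ii), $F$ is nonincreasing in each argument. By Lemma~\ref{lem:basic}(i), adding $t\ge0$ to all entries of $\xi'$ has the same effect on $\ell_i$ as subtracting $t$ from $\xi_i$. Thus \eqref{eq:shift} gives $F(\xi'+t{\bf 1})\ge e^{-t}F(\xi')$.

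For $j\ge1$, let $\xi^{(1)},\dots,\xi^{(j)}$ be independent copies of $\xi'$. Their coordinatewise maximum is distributed as $\xi'+(\log j){\bf 1}$. Therefore
\begin{align*}
\Pr[F(\xi')\ge2jm]
&\le\Pr\big[F(\xi'+(\log j){\bf 1})\ge2m\big]\\
&\le\Pr\big[F(\xi^{(a)})\ge2m\text{ for all }a\in[j]\big]\;\le\;2^{-j},
\end{align*}
where the last two steps use monotonicity and Markov's inequality. Finally, integrating the tail gives $\EB Z_i^2\le4m^2\sum_{j\ge0}(2j+1)2^{-j}=24m^2$.
\end{proof}

The last lemma is a gap-shrinking argument of the kind used to control bit lengths in \cite{dtk,dr}.

\begin{lemma}\label{lem:gap}
Let $\M$ be as in Corollary~\ref{cor:integer}, let $a\in(0,1)$, and put $G=\log\big((nk4^b)^k/a\big)$. For every $x\in\RB^n$ there is $x'$ with $\max_{i,j}(x'_i-x'_j)\le nG$ and $\|\mu(x')-\mu(x)\|_\infty\le2a$.
\end{lemma}

\begin{proof}
Call a set $S$ of $k$ independent rows a basis, and draw a basis with probability proportional to $\det(\M_S)^2e^{x(S)}$. By the Cauchy--Binet formula, the normalizing constant is $\det(\sum_je^{x_j}u_ju_j^T)$. Differentiating its logarithm shows that $\Pr[i\in S]=\mu_i(x)$.

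Sort $x$ in decreasing order, and obtain $x'$ by reducing to $G$ every gap larger than $G$ between consecutive entries. Each such gap determines the set $U$ of indices above it. Call a basis $S$ \emph{tight} if $|S\cap U|=\mathrm{rank}(\M_U)$ for all these $U$. Passing from $x$ to $x'$ multiplies the weights of all tight bases by a common factor.

Suppose that $S$ is not tight for $U$. Some row $i\in U$ is not spanned by $S\cap U$, so it can replace some $j\in S\setminus U$ to give another basis. This exchange increases both $x(S)$ and $x'(S)$ by at least $G$. Nonzero squared minors lie in $[1,(k4^b)^k]$, so $S$ has probability at most $(k4^b)^ke^{-G}$ under either weighting. There are at most $n^k$ bases, so the bases that are not tight have total probability at most $a$. Both distributions are thus within total variation distance $a$ of the same conditional distribution on the tight bases.
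\end{proof}

\section{Proof of the Theorems}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $G=2\log(1/a)$ and $\M_j=(1,e^{jG/2})^T$ for the integers $0\le j\le\log\kappa/G$. There are $m\ge\log\kappa/G$ such matrices, and each attains coherence $1$ with aspect ratio at most $\kappa$. Answer a query by $(1,0)$ if $\mu_1\ge1-a$, by $(0,1)$ if $\mu_1\le a$, and exactly otherwise. In the last case we say that the query \emph{hits} $j$. A hit requires $|x_1-x_2-jG|<G/2$, so each query hits at most one index.

Count the output as one more query. If it has coherence at most $3/2$, then it is a hit. Fix the random choices of the algorithm. Until its first hit it follows a binary tree with fewer than $2^{Q+1}$ queries, so it succeeds for fewer than $2^{Q+1}$ indices. Averaging over the random choices gives $2^{Q+1}\ge m/2$, which implies the claim. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}

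Let $t=v_i-\min_jv_j\ge0$. Parts (i) and (ii) of Lemma~\ref{lem:basic} are preserved by expectation, and they give $\mu_i^\Delta(x+v)\le\mu_i^\Delta(x+te_i)$. The right side is at most $e^t\mu_i^\Delta(x)$ by part (iii). When $\Delta>0$ it is also at most $e^{t/\Delta}\mu_i^\Delta(x)$, by \eqref{eq:shift} applied to $\xi_i$. This proves the upper bound. The lower bound is the upper bound at the point $x+v$ with displacement $-v$. \qed

\subsection{Proof of Theorem~\ref{thm:estimate}}

Evaluate the scores at $x+\Delta\xi$ for $B$ independent draws of $\xi$. Fix $i$ and let $m=\mu_i^\Delta(x)$. By the union bound, it suffices to obtain failure probability $\delta/n$ for this row. We use Bernstein's inequality for bounded and for sub-exponential variables \cite[Section~2.8]{vershynin}, and $c_0$ denotes a positive absolute constant.

(a) Let $\hmu_i$ be the sample mean of $Z_i$. By Lemma~\ref{lem:tail}, $Z_i/m$ has sub-exponential norm bounded by an absolute constant. Hence $\Pr[|\hmu_i-m|>\beta m]\le2\exp(-c_0\beta^2B)$.

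(b) A relative error in $\ell_i$ can destroy $1-\ell_i$, so we use $Z_i'=\psi(\ell_ie^{-\Delta\xi_i})$ in place of $Z_i$. The function $\psi$ is increasing and concave with $\psi(0)=0$. Thus a relative error $\beta/4$ in $\ell_i$ causes a relative error at most $\beta/4$ in $Z_i'$. For the same reason $(1-\ell_i)Z_i\le Z_i'\le Z_i$. Since $\EB[\ell_iZ_i]=\EB Z_i^2$, Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:bias}
m(1-24m)\;\le\;\EB Z_i'\;\le\;m .
\end{equation}

Let $\theta=\beta/200$. If the sample mean of the reported $\ell_i$ is at least $\theta$, take it as $\hmu_i$. Otherwise take the sample mean of the computed $Z_i'$. For the stated $B$, the following hold with probability at least $1-\delta/n$:
\begin{itemize}
\item the sample mean of the true $Z_i'$ is within $\beta m/4$ of $\EB Z_i'$;
\item if $m\ge\theta/4$, the sample mean of the true $\ell_i$ is within $\beta m/4$ of $m$;
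\item if $m<\theta/4$, the sample mean of the true $\ell_i$ is less than $\theta/2$.
\end{itemize}
The first statement uses $0\le Z_i'\le Z_i$ and Lemma~\ref{lem:tail}. The others use $0\le\ell_i\le1$ and $\mathrm{Var}(\ell_i)\le m$.

If the first estimator is chosen, then $m\ge\theta/4$, and its relative error is at most $(1+\beta/4)^2-1\le\beta$. If the second is chosen, then $m\le2\theta$, so the bias in \eqref{eq:bias} is at most $\beta m/4$. In that case $(1-\beta/2)(1-\beta/4)\le\hmu_i/m\le(1+\beta/4)^2$, and again the relative error is at most $\beta$.

(c) Let $\hmu_i$ be the sample mean of the reported $\ell_i$. The sample mean of the true $\ell_i$ differs from $m$ by more than $\beta(m+\tau_i)/2$ with probability at most $2\exp(-c_0\beta^2\tau_iB)$. The evaluation errors add at most $\beta\tau_i/2$. \qed

\subsection{Proof of Lemma~\ref{lem:phase}}

The loop runs at most $1+(4/\gamma)\log(\Lambda/h)$ times. We show by induction that $|\rho_i(y)|\le4\eta$ for all $i$, which gives the claim because $\eta\le h/4$ at the end. Initially $0\le\rho_i\le\log(2/\tmin)\le\Lambda=4\eta$.

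Consider one round. By \eqref{eq:accuracy} with $\beta=h/8$, the number $\log(1+\hmu_i/\tau_i)$ is within $h/4<\eta$ of the first term of \eqref{eq:residual}. Suppose that $s_i=1$. Then $-\eta\le\rho_i\le4\eta$ before the step. The displacement $v=-\eta Ds$ has $v_i=\min_jv_j\ge\max_jv_j-2\eta D$. By Lemma~\ref{lem:stable}, the step multiplies $\mu_i^\Delta(y)$, and hence also $\tau_i+\mu_i^\Delta(y)$, by a factor in $[e^{-2\eta},1]$. It also increases $\gamma(x_i-y_i)/D$ by $\gamma\eta$. After the step we therefore have
\[
-(3+\gamma)\eta\;\le\;\rho_i\;\le\;(4-\gamma)\eta .
\]
If $s_i=-1$, the same argument gives these bounds for $-\rho_i$. Since $\gamma\le1/2$, in both cases $|\rho_i|\le4(1-\gamma/4)\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:transfer}}

Let $d=(x-y)/D$, $\bar p=p+\tau$ and $\bar p'=p'+\tau$. The hypothesis reads
\begin{equation}\label{eq:align}
\big|\log(\bar p_i/\tau_i)-\gamma d_i\big|\le h\qquad\text{for all }i .
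\end{equation}
Let $J=\lceil\Lambda/h\rceil\le2\Lambda/h$. Then $8\Lambda J\gamma\le h$ and $e^{hJ}>n/\tmin$. Every nonempty $S\subseteq[n]$ has $\tmin\le\tau(S)\le n$. Consequently:
\begin{itemize}
\item[($*$)] any decreasing chain of $J+1$ nonempty subsets of $[n]$ has consecutive members $S\supseteq S'$ with $\tau(S)\le e^h\tau(S')$.
\end{itemize}

\paragraph{Level sets.}
Let $S_t=\{i:d_i\ge t\}$ and $T_t=\{i:d_i\le t\}$. On the event \eqref{eq:near}, the vector $(X-Y)/D$ is within $4\Lambda$ of $d$ in every coordinate. The set $\{i:(X_i-Y_i)/D\ge t+4\Lambda\}$ then contains $S_{t+8\Lambda}$ and is contained in $S_t$. By Lemma~\ref{lem:level},
\[
\sum_{i\in S_{t+8\Lambda}}\mu_i(Y)\;\le\;\sum_{i\in S_t}\mu_i(X).
\]
Outside that event the left side is at most $k$. We take expectations, and then repeat the argument with $X$ and $Y$ exchanged and $-d$ in place of $d$. Adding $\tau$ preserves both inequalities because the sets are nested. This gives
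\begin{equation}\label{eq:sets}
\bar p(S_{t+8\Lambda})\le\bar p'(S_t)+h\tmin,\qquad
\bar p'(T_{t-8\Lambda})\le\bar p(T_t)+h\tmin .
\end{equation}

\paragraph{The excess.}
Fix $\lambda>0$. If $e^{4h}\lambda\le1$, no term of either excess is truncated, and
\[
L^+(\bar p,e^{4h}\lambda)=k+(1-e^{4h}\lambda)\tau([n])\le k+(1-\lambda)\tau([n])=L^+(\bar p',\lambda).
\]
So assume $e^{4h}\lambda>1$. We may also assume that $A=\{i:\bar p_i>e^{4h}\lambda\tau_i\}$ is nonempty.

Put $t_j=(\log\lambda+2h)/\gamma+8\Lambda j$ for $0\le j\le J$, so that $\log\lambda+2h\le\gamma t_j\le\log\lambda+3h$. By \eqref{eq:align}, every $S_{t_j}$ contains $A$, and all its elements satisfy $\bar p_i\ge e^h\lambda\tau_i$. Choose consecutive sets $S\supseteq S'$ of this chain by ($*$). Then \eqref{eq:sets} gives
\begin{align*}
L^+(\bar p',\lambda)\;\ge\;\bar p'(S)-\lambda\tau(S)
&\;\ge\;\sum_{i\in S'}\big(\bar p_i-e^h\lambda\tau_i\big)-h\tmin\\
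&\;\ge\;\sum_{i\in A}\big(\bar p_i-e^h\lambda\tau_i\big)-h\tmin\\
&\;\ge\;L^+(\bar p,e^{4h}\lambda)+\big((e^{4h}-e^h)\lambda-h\big)\tmin .
\end{align*}
The last term is nonnegative, because $(e^{4h}-e^h)\lambda>1-e^{-3h}\ge h$ for $h\le1/2$.

\paragraph{The deficit.}
We may assume that $A=\{i:\bar p_i<e^{-4h}\lambda\tau_i\}$ is nonempty. Since $\bar p\ge\tau$, this forces $\lambda>e^{4h}$.

Put $t_j=(\log\lambda-2h)/\gamma-8\Lambda j$ for $0\le j\le J$. By \eqref{eq:align}, every $T_{t_j}$ contains $A$, and all its elements satisfy $\bar p_i\le e^{-h}\lambda\tau_i$. Choose consecutive sets $T\supseteq T'$ by ($*$). Then \eqref{eq:sets} gives
\begin{align*}
L^-(\bar p',\lambda)\;\ge\;\lambda\tau(T')-\bar p'(T')
&\;\ge\;\sum_{i\in T}\big(e^{-h}\lambda\tau_i-\bar p_i\big)-h\tmin\\
&\;\ge\;L^-(\bar p,e^{-4h}\lambda)+\big((e^{-h}-e^{-4h})\lambda-h\big)\tmin .
\end{align*}
The last term is nonnegative, because $(e^{-h}-e^{-4h})\lambda>e^{3h}-1\ge h$. \qed

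\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:phase}, the total number of rounds is $K=\OM\big(H\Lambda^2h^{-2}\log(\Lambda/h)\big)$. Apply Theorem~\ref{thm:estimate} in each round with fresh noise and failure probability $\delta/K$. Substituting \eqref{eq:params} gives the stated counts. With probability at least $1-\delta$ all the estimates are accurate, and we fix such a run.

Let $y^{(0)},\dots,y^{(H+1)}$ be the outputs of the phases, with noise levels $\Delta_0=2^H,\dots,\Delta_H=1,\Delta_{H+1}=0$. Put $D_r=\max\{\Delta_r,1\}$ and $p^{(r)}=\mu^{\Delta_r}(y^{(r)})$. After rescaling, $\R^\star$ is represented by a vector $x^\star\in[0,\log\kappa]^n$. Let $\xi$ be a fresh Gumbel vector. We have
\[
\Pr\big[\|\xi\|_\infty>\Lambda\big]\;\le\;2ne^{-\Lambda}\;=\;h\tmin/k .
\]

Apply Theorem~\ref{thm:transfer} to phase $r$ with $y=y^{(r)}$, $Y=y^{(r)}+\Delta_r\xi$ and $D=D_r$. Its hypothesis on the residuals is Lemma~\ref{lem:phase}. For $r=0$ take $x=0$ and $X=x^\star$, and note that $\|x^\star\|_\infty\le\log\kappa\le D_0$. For $r\ge1$ take $x=y^{(r-1)}$ and $X=x+\Delta_{r-1}\xi$, and note that $\Delta_{r-1}\le2D_r$. In each case \eqref{eq:near} holds when $\|\xi\|_\infty\le\Lambda$. Hence
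\[
\mu(\R\M)=p^{(H+1)}\preceq_{4h}p^{(H)}\preceq_{4h}\cdots\preceq_{4h}p^{(0)}\preceq_{4h}\mu(\R^\star\M).
\]
As $4h(H+2)=\epsilon/2$, we obtain $\mu(\R\M)\preceq_{\epsilon/2}\mu(\R^\star\M)$. Use this relation at the level $1+\lambda$. Since $L^\pm(p+\tau,\lambda')=L^\pm(p,\lambda'-1)$, $e^{\epsilon/2}\le1+\epsilon$ and $e^{-\epsilon/2}\ge1-\epsilon$, the inequalities \eqref{eq:upper} and \eqref{eq:lowerside} follow. \qed

\subsection{Proof of Corollary~\ref{cor:allq}}

Write $\mu_i=\mu_i(\R\M)$ and $\mu_i^\star=\mu_i(\R^\star\M)$. For $\lambda\ge1$ we have $\lambda+\epsilon(1+\lambda)\le c\lambda$. Thus \eqref{eq:upper} gives
\[
c\sum_i(\mu_i/c-s)_+\;\le\;\sum_i(\mu_i^\star-s)_+\qquad\text{for all }s\ge k/n .
\]
This is the case $q=1$, and $s=\max_i\mu_i^\star$ gives the bound on the coherence. For $1<q<\infty$ we integrate over $s\ge t$, using the identity
\[
(a-t)_+^q=q(q-1)\int_t^\infty(a-s)_+(s-t)^{q-2}\,ds .
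\]
The result is $c\sum_i(\mu_i/c-t)_+^q\le\sum_i(\mu_i^\star-t)_+^q$. Multiplying by $c^{q-1}$ and taking $q$-th roots proves the claim. The case $q=\infty$ is the limit. \qed

\subsection{Proof of Corollary~\ref{cor:integer}}

Take $a=\epsilon\tmin/2$ in Lemma~\ref{lem:gap} and $\kappa=\max\{16,e^{nG}\}$, which gives the stated $H$. For every $\R^\star$ there is then an $\R'$ of aspect ratio at most $\kappa$ with $|\mu_i(\R'\M)-\mu_i(\R^\star\M)|\le\epsilon\tau_i$ for all $i$. Hence
\[
L^\pm\big(\mu(\R'\M),\lambda\pm\epsilon\big)\le L^\pm\big(\mu(\R^\star\M),\lambda\big).
\]
Apply \eqref{eq:upper} to $\R'$ at the level $\lambda+\epsilon$, and \eqref{eq:lowerside} at the level $\lambda-\epsilon$. In each case the total change of level is at most $3\epsilon(1+\lambda)$. If $\lambda<\epsilon$, the claimed bound on the deficit is trivial because its left side is zero. The proof of Corollary~\ref{cor:allq} is unchanged. \qed

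\subsection{Proof of Theorem~\ref{thm:time}}

We use case (b) of Theorem~\ref{thm:estimate} with $\beta=h/16$, which leaves room for the error in computing $\psi$. Let $\delta'$ be $\delta$ divided by a sufficiently large multiple of the number of evaluations.

Consider one evaluation, for the weighted matrix ${\bf W}$ with rows $w_i^T$. By \cite{cohen}, there is a random matrix ${\bf S}$ with $\OM(\beta^{-2}k\log(k/\delta'))$ rows and $\OM(\beta^{-1}\log(k/\delta'))$ nonzero entries per column such that, with probability $1-\delta'$, the matrix ${\bf G}=({\bf SW})^T{\bf SW}$ approximates ${\bf W}^T{\bf W}$ within a factor $1\pm\beta/20$ in the semidefinite order. We have $w_i^T{\bf G}^{-1}w_i=\|{\bf SW}{\bf G}^{-1}w_i\|_2^2$. A Johnson--Lindenstrauss matrix ${\bf J}$ with $\OM(\beta^{-2}\log(n/\delta'))$ rows preserves all these squared norms within $1\pm\beta/20$, again with probability $1-\delta'$. So the numbers $\|({\bf JSW}{\bf G}^{-1})w_i\|_2^2$ give the scores with relative error at most $\beta/4$.

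The matrix products cost $(\nnz(\M)+k^\omega)\,\poly(1/\beta,\log(n/\delta'))$ operations and have polylogarithmic depth. The randomized algorithm of Kaltofen and Pan \cite{kp} inverts ${\bf G}$ in $\OM(k^\omega\log k)$ operations and depth $\OM(\log^2k)$.

It remains to compute $\psi$. Its integrand is decreasing in $s$ and at most $e^{-s}$. Let $s_0=c_1\beta\tmin$ for a small constant $c_1$. Restricting the integral to $[s_0,\log(1/s_0)]$ loses at most $2s_0$. On a geometric grid of ratio $1+c_1\beta$ starting at $s_0$, the upper Riemann sum is at most $1+c_1\beta$ times the lower sum, plus $s_0$. Thus $\OM(\Lambda/\beta)$ nodes give $\psi(z)$ with error $\OM(c_1\beta(\psi(z)+\tmin))$. For small $c_1$ the estimates satisfy \eqref{eq:accuracy} with $h/8$ in place of $\beta$, as the algorithm requires. Since $n\le\nnz(\M)$, multiplying by the counts in Theorem~\ref{thm:main} completes the proof. \qed

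\subsection{Proof of Corollary~\ref{cor:forster}}

For $\lambda=1$ the right sides of \eqref{eq:upper} and \eqref{eq:lowerside} vanish. This gives $|\mu_i(\R\M)-\tau_i|\le\epsilon\tau_i/2$, and hence $e^{-\epsilon}\le\tau_i/\mu_i(\R\M)\le e^\epsilon$. If $\A^T\A=(\M^T\R^2\M)^{-1}$, then $\mu_i(\R\M)=R_{ii}^2\|\A u_i\|_2^2$ and
\[
\sum_i\mu_i(\R\M)\,\frac{(\A u_i)(\A u_i)^T}{\|\A u_i\|_2^2}\;=\;\A\M^T\R^2\M\A^T\;=\;\I .
\]
Replacing $\mu_i(\R\M)$ by $\tau_i$ shows that $\A$ is an $\epsilon$-approximate Forster transform.

For the operation count, apply this with $\epsilon/2$ in place of $\epsilon$. Replace $\M^T\R^2\M$ by a sketch ${\bf G}$ that is accurate within a factor $e^{\pm\epsilon/4}$, as in the previous proof. Obtain $\A$ with $\A^T\A={\bf G}^{-1}$ by a Cholesky factorization in $\OM(k^\omega)$ operations. The sketch changes each $\|\A u_i\|_2^2$ by at most the factor $e^{\pm\epsilon/4}$, and $\A\M^T\R^2\M\A^T$ is within the same factor of $\I$. The total error is therefore at most $e^{\pm\epsilon}$. \qed

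\end{document}
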